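# Graph reduction to logarithmic size by contraction and elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

How few vertices does a reduced graph need in order to reproduce the smooth vectors of a large one? Coarsening and Kron reduction are usually treated as rival answers. In the sense of restricted spectral approximation, both can fail: on a weighted tree with $N$ vertices, each needs $\Omega(N)$ vertices to approximate even the Fiedler vector. This paper shows that their combination is exponentially stronger. For fixed $k$, one Kron reduction and one coarsening bring every graph down to $O(\epsilon^{-(2k-2)}\log N)$ vertices, with error $\epsilon$ on its first $k$ eigenvectors. For $\epsilon$ between an inverse polynomial and an inverse logarithm of $N$, no sequence of the two operations improves this worst-case size by more than a constant factor.

The construction bounds the error by a weighted median cost of the spectral embedding. A converse inequality shows that this cost also governs the best error on each individual graph. The result is a polynomial-time algorithm whose error is bounded in terms of that of the best coarsening, Kron reduction, or mixture of the two.

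## 1 Introduction

Two classical operations remove vertices from a graph while keeping its Laplacian form. *Coarsening* contracts sets of vertices and lifts coarse vectors by copying their values. *Kron reduction* eliminates vertices through a Schur complement and lifts by harmonic interpolation (Dörfler and Bullo, 2013).

Loukas (2019) proposed to judge a reduction by *restricted spectral approximation*: every vector of a chosen subspace should survive reduction and lifting with a small relative error in energy. He derived spectral guarantees from this property, designed coarsening algorithms that aim for it, and compared them with Kron reduction. These guarantees are conditional on the error attained. He left open how small the error can be at a given size, and whether it can be approximately minimized in polynomial time.

**A different question.** Instead of asking which operation is better, I ask what they can achieve together. They fail for opposite reasons. Contraction turns a gentle slope into a staircase, which has the wrong energy. Harmonic interpolation reproduces slopes, but a few retained vertices may be too weakly connected to supply the current that an eigenvector needs. A *mixed reduction* can retain a large, scattered set of vertices, eliminate the rest, and then contract the retained vertices into a few groups.

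The main result determines the power of such reductions. For fixed $k\ge2$, the best error on the first $k$ eigenvectors with $n$ reduced vertices is, in the worst case over graphs with $N$ vertices,

$$
\Theta_k\!\left(\Big(\frac{\log N}{n}\Big)^{\frac1{2k-2}}\right). \tag{1}
$$

The upper bound holds for all $n$. The lower bound holds for $C_k\log^{2k-1}N\le n\le N^{c_k}$, and already from $n\ge C\log N$ when $k=2$.

**Implications and earlier work.** The results relate to the literature as follows.

- For restricted approximation, I know of no earlier guarantee that gives small error at sublinear size on every graph. Joly et al. (2025) lower the error of a coarsening by optimizing the reduction matrix. Fornace and Lindsey (2025) bound the heat-kernel error of harmonic interpolation from selected vertices. Proposition 2.2 shows that neither kind of lifting can give such a guarantee.

- Li and Schild (2018) preserve the quadratic form of $L^+$ on a $k$-dimensional subspace by a reweighted minor with $O(k\log k/\epsilon^2)$ edges; see also Bravo-Hermsdorff and Gunderson (2019). That size is smaller, but the guarantee concerns quadratic forms and the weights are chosen freely. Here the vectors themselves are recovered in energy, and the two operations dictate the weights.

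- The operations have been combined before. Livne and Brandt (2012) alternate them in a multigrid solver. Core-set Markov models interpolate harmonically between contracted sets, with $\ell_2$ and eigenvalue error bounds for given cores (Schütte et al., 2011; Sarich and Schütte, 2012). The contribution here is to show that good sets always exist, how to find them, and how many are needed.

## 2 Mixed graph reduction

Let $G$ be a connected weighted graph with vertex set $\mathcal V$ of size $N$. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_i$. For $k\ge 2$, set $\mathbf U_k=\operatorname{span}(u_1,\dots,u_k)$.

I write $\langle x,y\rangle_L=x^\top Ly$. For a vector or matrix $X$ with $N$ rows, $X(v)$ is a row, $|X(v)|$ its Euclidean length, $\|X\|$ the Frobenius norm, and $\|X\|_L^2=\operatorname{tr}X^\top LX$. Logarithms are natural. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

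### 2.1 The reduction scheme

> **Scheme 1: Mixed reduction of size $n$**
>
> Partition $\mathcal V$ into contraction sets and declare $n$ of them, $\mathcal S_1,\dots,\mathcal S_n$, *terminal*. Contract every set and eliminate the non-terminal ones by Kron reduction.
>
> The lifting $Qy$ of $y\in\mathbb R^n$ is the vector of least energy that is constant on every contraction set and equals $y(r)$ on $\mathcal S_r$. The reduced matrix is $L_c=Q^\top LQ$.
>
> The reduction $x_c=Px$ minimizes $\|x-Qx_c\|_L$ subject to $1^\top Qx_c=1^\top x$. The lifted vector is $\tilde x=QPx$.

Coarsening is the case in which all sets are terminal. Kron reduction is the case in which all sets are singletons.

Following Loukas (2019), $L_c$ and $L$ are *$(\mathbf R,\epsilon)$-similar* if

$$
\|x-\tilde x\|_L\le\epsilon\|x\|_L\qquad\text{for all }x\in\mathbf R .
$$

I then say that the reduction has error $\epsilon$ on the subspace $\mathbf R$. The least error of a mixed reduction of size at most $n$ is denoted by $\epsilon_n(\mathbf R)$. It never exceeds one.

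Two conventions differ from Loukas' coarsening. Both make the lower bounds below stronger, and both are used in the upper bounds.

*The matrix $P$ is optimized for the given $Q$*, as proposed by Joly et al. (2025). For $2n<N$, the pair still belongs to Loukas' general reduction scheme, since $P=P_2P_1$ and $Q=P_1^+P_2^+$ for suitable matrices. To see this, take a $2n$-dimensional space $\mathbf S$ containing $\operatorname{im}Q$ and $\operatorname{im}P^\top$. Let $P_1$ vanish on $\mathbf S^\perp$ and send the columns of $Q$, followed by a basis of $\mathbf S\cap\ker P$, to the standard basis. Then set $P_2=[I_n\ \,0]$.

*Contraction sets need not be connected in $G$.* This is unavoidable. Consider a unit-weight star with an even number of leaves and a Fiedler vector equal to $\pm1$ on them. With connected sets, every leaf that is not a terminal singleton is lifted to the value of the center. Hence $\epsilon^2\ge1-n/(N-1)$.

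### 2.2 Properties of mixed reduction

Both operations preserve the Laplacian form, so $L_c$ is a combinatorial Laplacian. Contracting vertices that survive an elimination commutes with that elimination, because both orders minimize the same energy under the same constraints. Thus **every sequence of coarsenings and Kron reductions is an instance of Scheme 1**.

The space $\mathbf W=\operatorname{im}Q$ contains the constant vectors. Call a vector *interior* if it is constant on every contraction set and zero on the terminal ones. The optimality condition defining $Q$ gives the following.

**Property 2.1.** *Every interior vector $g$ is $L$-orthogonal to $\mathbf W$. In particular, error $\epsilon$ on $\mathbf R$ implies $|\langle x,g\rangle_L|\le\epsilon\|x\|_L\|g\|_L$ for all $x\in\mathbf R$.*

Error $\epsilon<1$ on $\mathbf U_k$ also controls the spectrum. By the standard Rayleigh–Ritz estimate (Knyazev and Osborn, 2006), the eigenvalues of $L_c$ relative to the mass matrix $Q^\top Q$ satisfy $\lambda_i\le\tilde\lambda_i\le\lambda_i/(1-\epsilon^2)$ for $i\le k$.

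### 2.3 Some limits of the pure operations

The *comb* with $N=2m\ge4$ vertices is a path on $m$ vertices with one leaf attached to each. The leaf edges have weight one, and the path edges have weight $3/(8\sin^2\frac{\pi}{2m})$.

**Proposition 2.2.** *On the comb, every coarsening and every Kron reduction of size $n\le N/6$ has error greater than $0.3$ on $\mathbf U_2$. In contrast, $\epsilon_n(\mathbf U_2)\le\sqrt{5/n}$ for all $n$.*

A mixed reduction can therefore succeed at constant size where both of its ingredients need linear size.

## 3 Restricted approximation by mixed reduction

This section relates the error to a clustering cost and then derives the rate (1). Theorem 3.2 is proved in Section 4, and the other theorems in the appendix.

### 3.1 The median cost

Let the columns of $F\in\mathbb R^{N\times d}$ be an $L$-orthonormal basis of $\mathbf R$ modulo constants. For $\mathbf R=\mathbf U_k$, I take $d=k-1$ and the columns $u_j/\sqrt{\lambda_j}$ with $2\le j\le k$. In electrical terms, $F(v)$ lists the potentials at $v$, and $(LF)(v)$ lists the currents injected there.

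**Definition 3.1 (Median cost).**

$$
\mathcal M_n(\mathbf R)=\min_{\mathcal Z\subset\mathbb R^d,\ |\mathcal Z|\le n}\ \sum_{v\in\mathcal V}|(LF)(v)|\,\operatorname{dist}(F(v),\mathcal Z).
$$

The cost does not depend on the basis. It vanishes when $F$ takes only $n$ values, in which case coarsening is exact. It also vanishes when current enters at only $n$ vertices, in which case Kron reduction is exact. The first theorem interpolates between these cases.

**Theorem 3.2 (Median bound).** *For every graph, every subspace $\mathbf R$ and every $n\ge1$,*

$$
\epsilon_n(\mathbf R)^2\le2\,\mathcal M_n(\mathbf R).
$$

*The bound is met by one Kron reduction followed by one coarsening.*

Loukas (2019) observed that an $n$-means cost bounds the error of a single-level coarsening from below. For principal eigenspaces, the median cost does the same for all mixed reductions, so it controls the error in both directions.

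**Theorem 3.3 (Converse).** *For every graph, with $\epsilon_n=\epsilon_n(\mathbf U_k)$,*

$$
\mathcal M_{n+1}(\mathbf U_k)\le Ck\,\frac{\lambda_k}{\lambda_2}\,\epsilon_n
\qquad\text{and}\qquad
\mathcal M_{n+8k}(\mathbf U_k)\le Ck^3\sqrt{\epsilon_n}.
$$

For the Fiedler vector this gives the Cheeger-type relation $\epsilon_{n+1}^2/2\le\mathcal M_{n+1}\le C\epsilon_n$. The second bound has a worse exponent, but it involves no property of the graph.

### 3.2 Implications for arbitrary graphs

The median cost of a principal eigenspace can be bounded without any assumption on degrees, weights or cluster structure.

**Theorem 3.4 (Upper bounds).** *For every graph and every $n\ge1$,*

$$
\epsilon_n(\mathbf U_k)\le Ck^{5/4}\Big(\frac{\log N}{n}\Big)^{\frac1{2k-2}} .
$$

*Moreover, for every $2\le m\le N$,*

$$
\epsilon_{8m}(\mathbf U_k)\le Ck^{5/4}\Big(\frac{\lambda_k}{\lambda_m}\Big)^{1/4}.
$$

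The second bound is the relevant one when the spectrum grows quickly. On a $D$-dimensional cubic grid, it gives a size that is independent of $N$ and, for fixed $D$, polynomial in $k/\epsilon$.

### 3.3 Some limits of mixed reduction

In the first bound, neither the exponent nor the logarithm can be improved.

**Theorem 3.5 (Lower bounds).** *For every $k\ge2$ there is $c=c(k)>0$ with the following property. If $N^{-c}\le\epsilon\le c$, there is a graph with $N$ vertices on which every mixed reduction of error $\epsilon$ on $\mathbf U_k$ has size*

$$
n\ge c\,\epsilon^{-k}\log N.
$$

*If also $\epsilon\le c/\log N$, then on the same graph*

$$
n\ge c\,\epsilon^{-(2k-2)}\log N.
$$

Theorems 3.4 and 3.5 together give (1). In the stated range, two operations are as good in the worst case as arbitrarily many, up to a factor depending on $k$.

## 4 Mixed reduction by random roots

Suppose that the centers $\mathcal Z$ have been chosen. It remains to decide which vertices to retain. Retaining a vertex lets it receive current, but forces it to take the value of its center. I make these decisions at random, in a way that separates the expected error into one term per vertex.

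### 4.1 Decoupling the vertices

For a nonempty $\mathcal T\subseteq\mathcal V$, let $H_{\mathcal T}x$ be the vector that agrees with $x$ on $\mathcal T$ and is harmonic elsewhere. Given $D=\operatorname{diag}(q_v)$ with all $q_v>0$, draw $\mathcal T$ with probability proportional to

$$
\det L_{\bar{\mathcal T},\bar{\mathcal T}}\ \prod_{v\in\mathcal T}q_v, \tag{2}
$$

where $\bar{\mathcal T}=\mathcal V\setminus\mathcal T$.

This is the law of the roots of a random spanning forest (Avena and Gaudillière, 2018), which Avena et al. (2020) use to select vertices for Kron reduction. The next identity is a known property of these forests (see also Pilavcı et al., 2021). It replaces a potential by a scattered set of boundary conditions, as in the homogenization of perforated domains (Cioranescu and Murat, 1997).

**Lemma 4.1.** $\mathbb E\,H_{\mathcal T}=(L+D)^{-1}D$.

*Proof.* Row $v$ of the system $(L+D)h=Dx$ is the equation $(Lh)(v)=0$ plus $q_v$ times the equation $h(v)=x(v)$. Write an entry of $h$ by Cramer's rule and expand both determinants by multilinearity in the rows. Choosing the second equation exactly on $\mathcal T$ contributes (2) to the denominator. It contributes (2) times the corresponding entry of $H_{\mathcal T}x$ to the numerator. For $\mathcal T=\varnothing$, both contributions vanish. ∎

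*Proof of Theorem 3.2.* Let $Z(v)$ be a center nearest to $F(v)$, and put $Y=F-Z$. Eliminate the vertices outside $\mathcal T$, and contract the vertices of $\mathcal T$ that share a center. This reduction has size at most $n$, and the columns of $H_{\mathcal T}Z$ belong to its space $\mathbf W$. As $F$ is $L$-orthonormal, the squared error on $\mathbf R$ is at most

$$
e(\mathcal T)=\|F-H_{\mathcal T}Z\|_L^2=\|(I-H_{\mathcal T})F+H_{\mathcal T}Y\|_L^2 .
$$

The images of $H_{\mathcal T}$ and $I-H_{\mathcal T}$ are $L$-orthogonal. Therefore

$$
e(\mathcal T)=\operatorname{tr}F^\top L(I-H_{\mathcal T})F+\operatorname{tr}Y^\top LH_{\mathcal T}Y. \tag{3}
$$

This expression is affine in $H_{\mathcal T}$, so Lemma 4.1 gives its mean exactly:

$$
\begin{aligned}
\mathbb E\,e(\mathcal T)&=\operatorname{tr}(LF)^\top(L+D)^{-1}LF+\operatorname{tr}Y^\top\big(D-D(L+D)^{-1}D\big)Y\\
&\le\sum_v\Big(\frac{|(LF)(v)|^2}{q_v}+q_v|Y(v)|^2\Big).
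\end{aligned}
$$

For $\eta>0$, choose

$$
q_v=\frac{|(LF)(v)|+\eta}{|Y(v)|+\eta}. \tag{4}
$$

The mean is then at most

$$
2\sum_v|(LF)(v)|\,|Y(v)|+\eta\sum_v\big(|(LF)(v)|+|Y(v)|\big).
$$

The same bound holds for $\min_{\mathcal T}e(\mathcal T)$, which does not depend on $\eta$. Take optimal centers and let $\eta\to0$. ∎

### 4.2 The algorithm

> **Algorithm 1: Mixed reduction by medians**
>
> 1. **Input:** Laplacian $L$, basis $F$, target size $n$, and tolerance $\eta$.
> 2. Find at most $n$ centers whose cost is within a constant factor of $\mathcal M_n$.
> 3. Assign every vertex to a nearest center and compute (4).
> 4. Select $\mathcal T$ such that $e(\mathcal T)$ is at most its mean under (2).
> 5. Eliminate $\bar{\mathcal T}$ and contract the vertices that share a center.

Step 2 is a weighted metric median problem, which has a polynomial-time constant-factor approximation (Charikar et al., 2002).

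Step 4 can be done deterministically. In the proof of Lemma 4.1, conditioning on $v\in\mathcal T$ or on $v\notin\mathcal T$ replaces row $v$ by the corresponding single equation. Conditional means of (3) are thus found by solving linear systems. One fixes the vertices in turn, each time taking the option of positive probability with the smaller conditional mean.

Combining this with Theorem 3.3 gives a guarantee relative to the optimum.

**Corollary 4.2.** *Given the first $k$ eigenpairs, Algorithm 1 uses polynomially many arithmetic operations. Up to an additive term that vanishes with $\eta$, its error on $\mathbf U_k$ is at most*

$$
C\sqrt{k\,\epsilon_n\lambda_k/\lambda_2}\ \text{ at size }n+1,
\qquad
Ck^{3/2}\epsilon_n^{1/4}\ \text{ at size }n+8k .
$$

Here $\epsilon_n$ is at most the error of every coarsening and every Kron reduction of size $n$, with any number of levels.

## 5 Conclusions

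Under restricted spectral approximation, contraction and elimination each need linear size in the worst case, whereas together they need only logarithmic size. The attainable error is governed by a median problem in which each vertex is weighted by the current it receives.

Several questions remain. For $k\ge3$ and $\epsilon$ much larger than $1/\log N$, the optimal size is only located between the orders $\epsilon^{-k}\log N$ and $\epsilon^{-(2k-2)}\log N$. I do not know whether the fourth root in Corollary 4.2 can be improved without a dependence on $\lambda_k/\lambda_2$. Finally, Algorithm 1 is polynomial rather than nearly linear, and its practical behavior has not been tested.

## A Deferred proofs

### A.1 Proof of Proposition 2.2

Each eigenvalue $s$ of the weighted path contributes the two eigenvalues of $\left(\begin{smallmatrix}s+1&-1\\-1&1\end{smallmatrix}\right)$ to the comb. The smaller one increases with $s$, and the larger one is at least 2. The least positive $s$ is $3/2$, so $\lambda_2=1/2$.

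A Fiedler vector $x$ equals $\cos(\pi(i-\frac12)/m)$ at path vertex $i$ and twice that at its leaf. The leaf edges carry energy $m/2$ in total and at most 1 each. Path edge $(i,i+1)$ carries $\frac32\sin^2(\pi i/m)$. Thus $\|x\|_L^2=5m/4$.

*Kron reduction.* An eliminated leaf is lifted to the value of its neighbor. The error energy is therefore at least $m/2-n\ge m/6$.

*Coarsening.* Consider the path edges with $m/6\le i\le5m/6$. There are at least $2m/3-1$ of them. Along each, $x$ decreases and has energy at least $3/8$.

Starting at the left end of this stretch, jump to the last vertex of the stretch with the same value of $\tilde x$, advance by one edge, and repeat. Since $\tilde x$ takes at most $n$ values, all but $n-1$ edges lie within jumps. Across a jump, $x-\tilde x$ changes by as much as $x$. By Cauchy–Schwarz, its energy there is at least $3/8$ times the number of edges. The error energy is at least $\frac38(2m/3-n)\ge m/8$.

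In both cases $\epsilon^2\ge1/10$.

*Mixed reduction.* We have $\sum_v|(Lx)(v)|\le3m/2$, and $n$ equally spaced centers come within $2/n$ of every value of $x$. Dividing by $\|x\|_L^2$ gives $\mathcal M_n\le12/(5n)$. Now apply Theorem 3.2. ∎

### A.2 Proof of Theorem 3.4

I first need centers of small squared cost. The scalar form of the next lemma is due to Kwok et al. (2013). The proof uses localization by random partitions, in the manner of Lee et al. (2014). The power of $d$ has not been optimized.

**Lemma A.1.** *Let $F\in\mathbb R^{N\times d}$ satisfy $\|F\|_L^2=d$, and let $2\le m\le N$. There is a set $\mathcal Z$ of at most $8m$ centers with*

$$
\sum_v\operatorname{dist}(F(v),\mathcal Z)^2\le Cd^4/\lambda_m .
$$

*Proof.* Suppose that $g_i:\mathbb R^d\to\mathbb R$ are $\kappa$-Lipschitz, that at most one is nonzero at any point, and that $\|g_i\circ F\|^2\le\tau$ for all $i$. The matrix $A=\sum_i(g_i\circ F)(g_i\circ F)^\top$ then satisfies $A\preceq\tau I$ and $\operatorname{tr}LA\le2\kappa^2d$. Splitting its trace in the eigenbasis of $L$ at index $m$ yields

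$$
\sum_i\|g_i\circ F\|^2\le m\tau+2\kappa^2d/\lambda_m. \tag{5}
$$

Set $\alpha=1/(24d^{3/2})$ and $f=d/(\alpha^2m\lambda_m)$. For a nonempty set $\mathcal Z$ of rows of $F$, write $\rho(z)=\operatorname{dist}(z,\mathcal Z)$ and $K=\sum_v\rho(F(v))^2$. Choose $\mathcal Z$ to minimize $f|\mathcal Z|+K$.

*The cost.* Shift the system of half-open dyadic cubes by a uniform vector from a sufficiently large dyadic cube. Call a cube $\Gamma$ admissible if $\operatorname{diam}\Gamma\le\frac12\inf_\Gamma\rho$. The maximal admissible cubes are disjoint. For each of them, define the 1-Lipschitz function

$$
g_\Gamma(z)=\min\{\operatorname{dist}(z,\mathbb R^d\setminus\Gamma),\ \alpha\rho(z)\}.
$$

Let $z$ be a row with $\rho(z)>0$. The dyadic cube containing $z$ with diameter in $(\rho(z)/6,\rho(z)/3]$ is admissible. The probability that $z$ lies within $\alpha\rho(z)$ of its boundary is at most $12d^{3/2}\alpha=1/2$. Hence, for some shift,

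$$
\sum_\Gamma\|g_\Gamma\circ F\|^2\ge\alpha^2K/2.
$$

Adding a row that lies in $\Gamma$ to $\mathcal Z$ would save at least three quarters of the cost of all rows in $\Gamma$. By optimality, that cost is at most $4f/3$. So (5) applies with $\tau=4\alpha^2f/3$ and gives

$$
K\le\tfrac{20}3\,mf\le Cd^4/\lambda_m.
$$

*The number of centers.* Assume $|\mathcal Z|\ge2$ and assign each row to a nearest center. Let $K_p$ be the cost of the rows assigned to $p\in\mathcal Z$. The function

$$
h_p(z)=\operatorname{dist}(z,\mathcal Z\setminus\{p\})-\rho(z)
$$

is 2-Lipschitz and vanishes unless $p$ is the unique nearest center. Removing $p$ cannot improve the objective, and $(\rho+h_p)^2-\rho^2\le\rho^2+2h_p^2$. Therefore

$$
f\le K_p+2\|h_p\circ F\|^2 .
$$

If $\|h_p\circ F\|^2>f/2$, scale $h_p$ down to make it equal to $f/2$; the inequality remains true. Summing over $p$ and applying (5) gives

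$$
f|\mathcal Z|\le K+mf+16\alpha^2mf\le8mf.\qquad∎
$$

Now let $F$ be the embedding of $\mathbf U_k$, so that $\|LF\|^2\le d\lambda_k$. If $n$ centers have squared cost $K$, then Theorem 3.2 and Cauchy–Schwarz give

$$
\epsilon_n^2\le2\mathcal M_n\le2\sqrt{d\lambda_kK}. \tag{6}
$$

Together with Lemma A.1, this proves the second bound of the theorem.

For the first bound, set

$$
\delta=3\,(32k\log N/n)^{1/d}\le192\,(\log N/n)^{1/d}.
$$

If $\delta>1$, the claim follows from $\epsilon_n\le1$. Otherwise, take the centers of Lemma A.1 with $m=k$, and let $K\le Cd^4/\lambda_k$ be their cost.

Around each center, consider the balls of radius $r_i=2^i\sqrt{K/N}$ for $0\le i\le\lceil\frac12\log_2N\rceil$. There are at most $4\log N$ radii. In each ball choose a $\delta r_i$-net with at most $(3/\delta)^d$ points. This uses at most $n$ points in total.

A row at distance $\rho$ from the old centers has $\rho\le\sqrt K$, so it is within $\delta\max\{r_0,2\rho\}$ of a net point. The new squared cost is thus at most $\delta^2(Nr_0^2+4K)=5\delta^2K$. By (6), $\epsilon_n^2\le Cd^{5/2}\delta$. ∎

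### A.3 Proof of Theorem 3.3

Write $\epsilon=\epsilon_n$. A single center at the origin shows that $\mathcal M_1\le d\lambda_k/\lambda_2$. Lemma A.1 and (6) show that $\mathcal M_{8k}\le Cd^{5/2}$. I may therefore assume $\epsilon\le1/2$.

Fix an optimal reduction, and put $\tilde F=QPF$. Then

$$
S=F^\top L\tilde F=\tilde F^\top L\tilde F\succeq(1-\epsilon^2)I.
$$

The columns of $\hat F=\tilde FS^{-1}$ lie in $\mathbf W$. The difference $E=F-\hat F$ satisfies

$$
1^\top E=0,\qquad F^\top LE=0,\qquad E^\top LE=S^{-1}-I\preceq4\epsilon^2I.
$$

In particular, the columns of $E$ are orthogonal to $\mathbf U_k$. Corresponding columns $x$ of $F$ and $\hat x$ of $\hat F$ thus obey

$$
\|\hat x\|_L\le2,\qquad\|x-\hat x\|\le2\epsilon/\sqrt{\lambda_k}. \tag{7}
$$

Let $\mathcal Z$ be any set of centers containing the at most $n$ values of $\hat F$ on the terminal sets. Define $\rho(v)=\operatorname{dist}(F(v),\mathcal Z)$ and $\hat\rho(v)=\operatorname{dist}(\hat F(v),\mathcal Z)$. Then $\hat\rho$ is interior, and

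$$
\|\hat\rho\|_L\le2\sqrt d,\qquad\|\rho-\hat\rho\|\le\|E\|\le2\epsilon\sqrt{d/\lambda_k}. \tag{8}
$$

*First bound.* Add the origin to the terminal values. The map $z\mapsto\operatorname{dist}(z,\mathcal Z)\,z/|z|$, extended by zero at the origin, is then 3-Lipschitz. Applying it to the rows of $\hat F$ gives a matrix $X$ with interior columns and $\|X\|_L\le6\sqrt d$. The columns of $F$ are eigenvectors, so Property 2.1 gives $\operatorname{tr}F^\top X\le6d\epsilon/\lambda_2$.

Moreover, $\operatorname{tr}\hat F^\top X=\sum_v|\hat F(v)|\hat\rho(v)$, and both $\|F\|$ and $\|X\|=\|\hat\rho\|$ are at most $2\sqrt{d/\lambda_2}$. Hence

$$
\sum_v|F(v)|\rho(v)\le\operatorname{tr}F^\top X+\|E\|\big(\|F\|+2\|\hat\rho\|\big)\le Cd\epsilon/\lambda_2 .
$$

The claim follows from $|(LF)(v)|\le\lambda_k|F(v)|$.

*Second bound.* Add instead the centers of Lemma A.1 with $m=k$. By (8), $\|\hat\rho\|\le Cd^2/\sqrt{\lambda_k}$. Fix a column $x$ of $F$ with eigenvalue $\lambda$, so that $\|x\|=\lambda^{-1/2}$. For $t>0$, define entrywise

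$$
g=\operatorname{sign}(\hat x)\min\{t|\hat x|,\hat\rho\}.
$$

This vector is interior. It is the entrywise median of $-\hat\rho$, $t\hat x$ and $\hat\rho$, so $\|g\|_L\le2t+2\sqrt d$. Property 2.1 gives $\lambda x^\top g\le2\epsilon(t+\sqrt d)$.

Entrywise, $|g|\le\hat\rho$ and $|\hat x|\hat\rho\le\hat xg+\hat\rho^2/(4t)$. Using (7) and (8),

$$
\begin{aligned}
\lambda\sum_v|x(v)|\rho(v)&\le\lambda\|x\|\|\rho-\hat\rho\|+2\lambda\|x-\hat x\|\|\hat\rho\|+\lambda x^\top g+\frac{\lambda\|\hat\rho\|^2}{4t}\\
&\le C\big(\epsilon d^2+\epsilon t+d^4/t\big).
\end{aligned}
$$

The infimum over $t$ is at most $Cd^2\sqrt\epsilon$. Finally, bound $|(LF)(v)|$ by the sum of the absolute values of its entries, and sum over the $d$ columns. ∎

### A.4 Proof of Theorem 3.5

In this proof $d=k-1$, and all constants may depend on $k$. The constant $c$ is chosen last; the hypothesis $N^{-c}\le c$ then makes $N$ as large as needed.

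The spectral embedding of the graph will fill a $d$-dimensional cone across about $\log N$ scales. I show that a good reduction must place a constant fraction of this cone in terminal sets, and that each terminal set can cover only a tiny part of it.

**Step 1: the graph.** Put $J=\frac18\log N\ge2$, and choose an even integer $m\in[J/\epsilon^2,2J/\epsilon^2]$. Let $\Delta$ be the Laplacian of the unweighted grid $\Omega=\{1,\dots,m\}\times\{1,\dots,2m\}^{d-1}$. Its first $d$ eigenvectors are

$$
z_1=1,\qquad z_j(a)=\cos\frac{\pi(a_j-\frac12)}{2m}\quad(2\le j\le d).
$$

They have eigenvalues $0$ and $\nu=4\sin^2\frac\pi{4m}$, respectively. All other eigenvalues are at least $2\nu$. Define

$$
\psi(a)=m\cosh\frac{J(a_1-\frac12)}m,\qquad\beta=2\cosh\frac Jm-2,\qquad\sigma=A^2\epsilon^2,\qquad t=\frac\sigma\beta .
$$

The constant $A\ge1$ is fixed in Step 4, and $c$ ensures $\sigma\le1/2$. Until $A$ is fixed, the constants $C$ do not depend on it.

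We have $J^2/m^2\le\beta\le2J^2/m^2$, and $\theta=\nu/\beta$ lies in $[1/(2J^2),1]$. The vector $(\Delta+\beta I)\psi$ is positive on the face $a_1=m$ and zero elsewhere.

Build an auxiliary graph as follows.

- Give each grid edge $ab$ the weight $t\psi(a)\psi(b)$.
- Join each $a\in\Omega$ to a new vertex $o$ with weight $t\psi(a)[(\Delta+\beta I)\psi](a)$.
- Attach $\lceil\psi(a)^2\rceil$ *leaves* to each $a\in\Omega$. Each such leaf $\ell$ has edge weight $w_\ell=\psi(a)^2/\lceil\psi(a)^2\rceil$, and its neighbor is denoted by $a_\ell$.
- Attach pendant *ballast* vertices to $o$, each with edge weight $m^2$.

Let $G$ be the Kron reduction of this graph that eliminates $\Omega$, with enough ballast to have exactly $N$ vertices. The number of leaves is at most $(2m)^d(m^2N^{1/4}+1)$. For small $c$, this is at most $N/m^2$.

I work in the space of vectors on $G$ with $x(o)=0$, on which $\langle\cdot,\cdot\rangle_L$ is an inner product. Extend such a vector harmonically to $\Omega$, and put $f=\psi x$ there. Expanding the squares gives

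$$
\sum_{ab}\psi(a)\psi(b)(x(a)-x(b))^2=f^\top\Delta f-\sum_a\psi(a)(\Delta\psi)(a)\,x(a)^2 .
$$

Consequently,

$$
\|x\|_L^2=t\,f^\top\Delta f+\sigma\|f\|^2+\sum_\ell w_\ell\big(x(\ell)-x(a_\ell)\big)^2+m^2\sum_{v\text{ ballast}}x(v)^2. \tag{9}
$$

For any other extension to $\Omega$, the right-hand side is an upper bound on $\|x\|_L^2$.

**Step 2: the principal eigenspace.** Consider the form $B(x,y)=\sum_\ell w_\ell x(\ell)y(\ell)$. Let $z$ be an eigenvector of $\Delta$ with eigenvalue $\nu_z$, and put $s=\sigma+t\nu_z$. Define $x$ to vanish on the ballast and to satisfy

$$
x(\ell)=(1+s)\,z(a_\ell)/\psi(a_\ell).
$$

Minimizing (9) over $f$ shows that its harmonic extension is $z/\psi$. It follows that

$$
\langle x,y\rangle_L=\frac s{1+s}\,B(x,y)\qquad\text{for all }y\text{ with }y(o)=0. \tag{10}
$$

So $x$ is an eigenvector of $B$ relative to the energy, with eigenvalue $1+1/s$. The remaining eigenvalues are 1, for vectors on the leaves that sum to zero at each $a$, and 0, for vectors on the ballast. In particular, $B(x,x)\le2\|x\|_L^2/\sigma$ for all $x$.

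The top $d$ eigenvectors $x_1,\dots,x_d$ come from $z_1,\dots,z_d$. They have $s_1=\sigma$, $s_j\le2\sigma$, and $\|x_j\|_L^2\le4\sigma|\Omega|$. Their eigenvalues are separated from the rest by a gap

$$
\gamma\ge\frac1\sigma\Big(\frac1{1+\theta}-\frac1{1+2\theta}\Big)\ge\frac1{12J^2\sigma}.
$$

Relative to the energy, the form $B'(x,x)=\|x\|^2-(1^\top x)^2/N$ has top eigenvectors $u_j-u_j(o)1$ for $2\le j\le k$. Recall that $0\le1-w_\ell\le w_\ell/m^2$ and that there are at most $N/m^2$ leaves. By (9), the ballast contributes at most $\|x\|_L^2/m^2$ to $\|x\|^2$. These facts and Cauchy–Schwarz give

$$
|B'(x,x)-B(x,x)|\le\frac C{m^2\sigma}\|x\|_L^2 .
$$

A perturbation of norm $\delta<\gamma/2$ turns the top eigenspace by an angle whose sine is at most $2\delta/\gamma$ (Davis and Kahan, 1970). Here this is at most $CJ^2/m^2\le C\epsilon^4\le\epsilon$.

Now fix a mixed reduction of $G$ with size $n$ and error $\epsilon$ on $\mathbf U_k$. Each $x_j$ is within $2\epsilon\|x_j\|_L$ of some $\hat x_j\in\mathbf W$. Since $\mathbf W$ contains the constants, I may take $\hat x_j(o)=0$. The errors $y_j=x_j-\hat x_j$ satisfy

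$$
\|y_j\|_L^2\le16\epsilon^2\sigma|\Omega|.
$$

Extend them harmonically, and define $\mathbb R^d$-valued functions by

$$
f_j(a)=\psi(a)y_j(a),\qquad r_j(\ell)=\psi(a_\ell)\big(y_j(\ell)-y_j(a_\ell)\big),
$$

$$
V_j(\ell)=\psi(a_\ell)\hat x_j(\ell)=(1+s_j)z_j(a_\ell)-f_j(a_\ell)-r_j(\ell). \tag{11}
$$

Draw $a\in\Omega$ uniformly, and then draw one of its leaves $\ell$ uniformly. Each leaf has probability $w_\ell/(\psi(a_\ell)^2|\Omega|)$. By (9),

$$
\frac1{|\Omega|}\sum_{ab}|f(a)-f(b)|^2\le\frac{C\epsilon^2J^2}{m^2},\qquad
\mathbb E|f|^2\le C\epsilon^2,\qquad
\mathbb E|r|^2\le C\epsilon^2\sigma, \tag{12}
$$

where the sum runs over grid edges.

**Step 3: most leaves lie in terminal sets.** Let $g$ equal $\max\{\hat x_1,0\}$ on the non-terminal sets and zero on the terminal ones. It is interior, and $g(o)=0$. Extending it by zero to $\Omega$ in (9) gives

$$
\|g\|_L^2\le|\Omega|\,\mathbb EV_1^2+\|y_1\|_L^2\le C|\Omega|.
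$$

By (10) and Property 2.1,

$$
\sigma|\Omega|\,\mathbb E[\psi(a)g(\ell)]=\langle x_1,g\rangle_L=\langle y_1,g\rangle_L\le C\epsilon\sqrt\sigma\,|\Omega|.
$$

Markov's inequality then yields

$$
\Pr\big[\ell\text{ lies in no terminal set and }V_1(\ell)\ge\tfrac12\big]\le C/A. \tag{13}
$$

**Step 4: terminal sets are small.** Consider the cube $\Omega'=\{m/2+1,\dots,m\}^d$, which has probability $p=2^{1-2d}$.

I use the standard pointwise Sobolev inequality. For any $f$ on a discrete cube, there is $h\ge0$ such that, for all points $a,b$ of the cube,

$$
|f(a)-f(b)|\le|a-b|\,(h(a)+h(b)),\qquad\text{and}\qquad\sum_ah(a)^2\le C\sum_{\text{edges }ab}|f(a)-f(b)|^2 .
$$

Here $h$ is a multiple of the maximal function of the gradient (Hajłasz and Koskela, 2000, Theorem 3.2). The second estimate is the Hardy–Littlewood maximal inequality.

Apply this on $\Omega'$. By (12), for large enough $C$, each of the conditions

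$$
h(a)\le C\epsilon J/m,\qquad|f(a)|\le C\epsilon,\qquad|r(\ell)|\le C\epsilon\sqrt\sigma \tag{14}
$$

fails, jointly with $a\in\Omega'$, with probability at most $p/8$. When all three hold and $c$ is small, (11) gives $V_1(\ell)\in[\frac12,2]$ and $|V(\ell)|\le C$.

Fix $A$ so that (13) is at most $p/8$, and absorb it into the constants from now on. At least half of the points of $\Omega'$ then have a leaf that satisfies (14) and lies in a terminal set. Call these points good, and choose one such leaf $\ell_a$ for each.

Suppose that $\ell_a$ and $\ell_b$ lie in the same terminal set, so that

$$
V(\ell_a)/\psi(a)=V(\ell_b)/\psi(b).
$$

By (14), the quantity $\xi=|f(a)+r(\ell_a)-f(b)-r(\ell_b)|$ satisfies

$$
\xi\le C\epsilon\qquad\text{and}\qquad\xi\le C\epsilon^2+C\epsilon J|a-b|/m. \tag{15}
$$

The first coordinates of $V(\ell_a)$ and $V(\ell_b)$ lie in $[\frac12,2]$ and differ by at most $\xi$. Hence $|\log\psi(a)-\log\psi(b)|\le2\xi$, and so $|V(\ell_a)-V(\ell_b)|\le C\xi$. Equation (11) now gives $|z_j(a)-z_j(b)|\le C\xi$ for all $j$.

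On $\Omega'$, the slope of $\log\psi$ in $a_1$ is at least $J/(2m)$. For $j\ge2$, the function $z_j$ decreases in $a_j$ at rate at least $1/m$. Therefore

$$
|a_1-b_1|\le Cm\xi/J,\qquad|a_j-b_j|\le Cm\xi\quad(j\ge2). \tag{16}
$$

*First bound.* By (15) and (16), the good points of one terminal set lie on at most $C(m\epsilon)^{d-1}$ lines parallel to the first axis. For two such points on the same line, the same inequalities give $\xi\le C\epsilon^2+C\epsilon\xi$, and thus $\xi\le C\epsilon^2$. As $m\epsilon^2\ge J$, each line holds at most $Cm\epsilon^2/J$ of these points.

One terminal set therefore accounts for at most $Cm^d\epsilon^{d+1}/J$ good points. There are at least $\frac12(m/2)^d$ good points, so $n\ge J\epsilon^{-k}/C$.

*Second bound.* For any two good points of one terminal set, (15) and (16) give $\xi\le C\epsilon^2+C\epsilon J\xi$. If $\epsilon\le c/\log N$, the last term can be absorbed, and $\xi\le C\epsilon^2$. One terminal set then accounts for at most $Cm^d\epsilon^{2d}/J$ good points, so $n\ge J\epsilon^{-(2k-2)}/C$.

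Since $J=\frac18\log N$, both claims follow. ∎
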